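\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{A Short Proof of the Optimal Treatment Assignment Rate for Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator who wants to measure the effect of a demand response signal can usually send it to only $k$ of $n$ customers. Li and Zhang studied this problem in a linear model with Gaussian covariates. Their main theorem states that the best choice of customers gives a precision (inverse variance) of order $k^2\log(n/k)/n$, even with $n-1$ covariates. We give a short, self-contained proof of this theorem. One exact identity removes the covariates from the problem, and the lower and upper bounds then take a few lines each. The proof has explicit constants, holds for every $n$, and needs no asymptotic expansion or concentration inequality. We also determine the order of the optimal precision for every number of covariates.
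\end{abstract}

\section{INTRODUCTION}

In a demand response (DR) program, an operator sends signals that ask customers to change their electricity consumption. To learn how well a signal works, the operator must separate its effect from that of many covariates, such as weather and household size. Since signals are scarce, the choice of who receives them matters.

Li and Zhang~\cite{LZ} treated this choice as an experimental design problem with $n$ users, $p<n$ covariates and $k$ signals. They followed Bhat, Farias, Moallemi and Sinha~\cite{BFMS}, who analyzed $\pm1$ treatments by means of a null vector of the covariate matrix. When $p=n-1$, the expected precision of random assignment stays bounded as $n$ grows. In contrast, Theorem~2 of~\cite{LZ} gives the rate $\Theta(k^2\log(n/k)/n)$ for optimal assignment, which is $\Theta(n)$ if $k/n$ is constant.

The proof in~\cite{LZ}, which is the only one we know of, has four steps. A monotonicity lemma from~\cite{BFMS} reduces the problem to $p=n-1$. The null vector is modeled as an i.i.d.\ Gaussian vector. The delta method replaces the mean of a ratio by a ratio of means. Finally, an order statistic is estimated in two ranges of $k/n$, with a different published tail bound in each range. These steps concern the lower bound; the upper bound given there is $O(n)$, from Fisher information. The second step also needs a correction, because the intercept forces the entries of the null vector to sum to zero.

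This paper contributes the following:
\begin{enumerate}
\item We prove the theorem, with both bounds, from rotation invariance, Jensen's inequality and one elementary integral. An exact identity takes the place of the first three steps above. A single choice of threshold takes the place of the fourth.
\item We show that the optimal precision has order $\frac kn\big(n-p+k\log\frac nk\big)$ for all $p<n$ and $k\le n/2$, and that sorting a random null vector attains the rate of~\cite{LZ} with high probability. The main proof uses neither of these additions.
\end{enumerate}

The individual devices are known, and what we add is the short route through them. The null vector comes from~\cite{BFMS}, and rotations that fix the intercept appear in~\cite{LZ}. Separating the length of a Gaussian vector from its direction is standard~\cite[Sec.~2.1]{PV}. Taking a maximum in each of $k$ blocks appears in~\cite[Lemma~A.1]{BBG}, where the bound on a Gaussian maximum is quoted. We prove that classical bound in place, using a crude form of the tail estimate in~\cite{CPG}. The convexity step in our upper bound is familiar from sparse regression~\cite{BLT}. One could also approach the theorem through general results on random projections of sets~\cite[Sec.~7.7]{Ver} and on the width of sparse vectors~\cite[Lemma~2.3]{PV}. Those rest on nets, concentration of measure and Sudakov minoration, which our proof avoids.

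Section~\ref{problem} sets up the model, and Section~\ref{optimal} contains the theorem and its whole proof. Section~\ref{random} compares optimal and random assignment in every dimension. Section~\ref{tractable} gives the sorting rule, and Section~\ref{conclusion} summarizes.

\section{PRELIMINARIES AND PROBLEM FORMULATION}\label{problem}

We use the model of~\cite{LZ}. User $i$ consumes
\begin{equation}
y_i=\beta x_i+\bm\gamma\T\bm z_i+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $x_i\in\{0,1\}$ indicates a DR signal and $\epsilon_i$ is white noise of unit variance. The vectors $\bm z_i\T$ are the rows of an $n\times p$ matrix $\bm Z$, with $1\le p<n$. Its last column is the all-ones vector $\bm 1$, and its other entries are i.i.d.\ $N(0,1)$. The null space of $\bm Z\T$ thus lies in the hyperplane $H=\bm 1^\perp$ and has dimension $n-p$ almost surely.

Let $P$ be the orthogonal projection onto this null space. The least squares estimator of $\beta$ has variance $1/(\bm x\T P\bm x)$, and we call $\bm x\T P\bm x$ its \emph{precision}. The optimal precision with $k$ signals is
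\begin{equation}
V=\max_{\bm x\in\X}\ \bm x\T P\bm x,\qquad
\X=\Big\{\bm x\in\{0,1\}^n:\sum_i x_i=k\Big\}.
\end{equation}
As in~\cite{LZ}, the \emph{rate} is the order of growth of the expected precision.

Clearly $V\le k$. Also $P(\bm 1-\bm x)=-P\bm x$, so the budgets $k$ and $n-k$ give the same $V$. It is therefore enough to consider $k\le n/2$. Logarithms are natural, and we write $L=\log(n/k)$.

\section{OPTIMAL ASSIGNMENT}\label{optimal}

\subsection{Optimal Rate}

\begin{theorem}\label{main}
Let $1\le k\le n/2$. Then
\begin{align}
\E V&\ge\frac{1}{100}\cdot\frac{k^2\log(n/k)}{n-1}&&\text{for every }p<n,\label{lower}\\
\E V&\le 6\cdot\frac{k^2\log(n/k)}{n-1}&&\text{for }p=n-1.\label{upper}
\end{align}
Hence the rate that optimal assignment guarantees regardless of the dimension is $\Theta(k^2\log(n/k)/n)$. Moreover, if $k/n=\rho$ is any constant in $(0,1)$, then $\E V=\Theta(n)$ uniformly in $p<n$.
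\end{theorem}

This is Theorem~2 of~\cite{LZ} with explicit constants; the argument there likewise takes $k<n/2$ and evaluates the rate at the worst dimension $p=n-1$. Some restriction on $p$ in \eqref{upper} is unavoidable. If $p=1$, then $V=k(n-k)/n$, which is of larger order than $k^2L/n$ when $k=o(n)$. Section~\ref{random} identifies exactly the dimensions in which the two-sided estimate holds.

\subsection{Achievability and Tightness of the Rate}

Let $\bm g\sim N(\bm 0,I_n)$, let $\bar g$ be the average of its entries, and put
\begin{equation}
\bm w=\bm g-\bar g\bm 1,\qquad
F=\max_{\bm x\in\X}\bm w\T\bm x,\qquad
M=\max_{\bm x\in\X}|\bm w\T\bm x|.
\end{equation}
The vector $\bm w$ is the projection of $\bm g$ onto $H$, so it is a standard Gaussian vector in $H$. Our only lemma replaces the covariates by $\bm w$.

\begin{lemma}\label{reduce}
For every $p<n$ we have $(n-1)\E V\ge\E M^2$, with equality when $p=n-1$.
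\end{lemma}

\begin{proof}
Given $\bm Z$, draw $\bm u$ uniformly from the unit vectors in the null space of $\bm Z\T$. Then $\bm x\T P\bm x\ge(\bm u\T\bm x)^2$ for all $\bm x$, with equality when $p=n-1$.

If $\bm U$ is orthogonal and $\bm U\bm 1=\bm 1$, then $\bm U\bm Z$ has the law of $\bm Z$, so $\bm U\bm u$ has the law of $\bm u$. Such matrices induce every orthogonal map of $H$. Thus $\bm u$ is uniform on the unit sphere of $H$, and $R\bm u$ has the law of $\bm w$ when $R\ge0$ is independent of $\bm u$ and $R^2\sim\chi^2_{n-1}$. Therefore
\begin{equation}\label{identity}
\E M^2=\E R^2\cdot\E\max_{\bm x\in\X}(\bm u\T\bm x)^2=(n-1)\E\max_{\bm x\in\X}(\bm u\T\bm x)^2,
\end{equation}
which gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Lower bound.} Put $t=\sqrt L$ and $m=\lfloor n/k\rfloor\ge2$. Since $(t+s)^2/2\le t^2+s^2$,
\begin{equation}\label{tail}
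q:=\Pr\{g_1>t\}\ge\frac{1}{\sqrt{2\pi}}\int_0^\infty e^{-t^2-s^2}\,ds=\frac{e^{-t^2}}{\sqrt8}\ge\frac{k}{3n}.
\end{equation}
Fix $k$ disjoint groups of $m$ users, and treat the user with the largest $g_i$ in each group. This assignment lies in $\X$, so
\begin{equation}\label{chain}
\begin{aligned}
\E F&\overset{(a)}{\ge}k\E\max(g_1,g_2,\dots,g_m)\\
&\overset{(b)}{\ge}k\E\max(0,g_2,\dots,g_m)\\
&\overset{(c)}{\ge}kt\big(1-(1-q)^{m-1}\big)\\
&\overset{(d)}{\ge}kt\big(1-e^{-1/9}\big)\ \ge\ kt/10.
\end{aligned}
\end{equation}
Here $(a)$ uses $\E\bar g=0$; $(b)$ is Jensen's inequality in $g_1$; $(c)$ holds because the maximum is nonnegative and exceeds $t$ with probability $1-(1-q)^{m-1}$; and $(d)$ uses \eqref{tail} and $m-1\ge(m+1)/3\ge n/(3k)$. Hence $\E M^2\ge(\E F)^2\ge k^2L/100$, and Lemma~\ref{reduce} gives \eqref{lower}.

\emph{Upper bound.} For each $\bm x\in\X$, the number $\bm w\T\bm x/k$ is an average of $k$ entries of $\bm w$. Therefore
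\begin{equation}
\exp\Big(\frac{\E M^2}{4k^2}\Big)
\overset{(e)}{\le}\E\exp\Big(\frac{M^2}{4k^2}\Big)
\overset{(f)}{\le}\frac1k\sum_{i=1}^n\E e^{w_i^2/4}
\overset{(g)}{\le}\frac{\sqrt2\,n}{k}.
\end{equation}
Here $(e)$ is Jensen's inequality; $(f)$ applies the convexity of $s\mapsto e^{s^2/4}$ to the maximizing average and then adds the other $n-k$ terms; and $(g)$ holds because $w_i$ is a centered Gaussian of variance at most $1$. Since $L\ge\log2$, taking logarithms gives $\E M^2\le6k^2L$. The equality case of Lemma~\ref{reduce} now gives \eqref{upper}.

\emph{Linear rate.} If $k/n=\rho\le1/2$, then \eqref{lower} and $V\le k$ give
\begin{equation}
\tfrac1{100}\,\rho^2\log(1/\rho)\,n\le\E V\le\rho n\qquad\text{for every }p<n.
\end{equation}
If $\rho>1/2$, exchange $k$ and $n-k$.
\end{proof}

For the linear rate alone, even \eqref{tail} can be dropped. Step $(a)$ with groups of two gives $\E F\ge\frac k2\E|g_1-g_2|=k/\sqrt\pi$, and so $\E V\ge k^2/(\pi(n-1))$.

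\section{COMPARISON WITH RANDOM ASSIGNMENT}\label{random}

Theorem~\ref{main} gives the rate that is guaranteed in all dimensions. The next proposition, proved in the appendix, gives the rate in each dimension separately.

\begin{proposition}\label{allp}
Let $1\le k\le n/2$ and $d=n-p\ge1$. An assignment chosen from $\X$ independently of $\bm Z$ has expected precision $\frac{k(n-k)d}{n(n-1)}$. The optimal assignment satisfies
\begin{equation}\label{eq:allp}
\frac{1}{102}\cdot\frac{k(d+kL)}{n-1}\le\E V\le10\cdot\frac{k(d+kL)}{n-1}.
\end{equation}
\end{proposition}

The first statement is the version of~\cite[Theorem~1]{LZ} with exactly $k$ signals. The second has the form familiar from random projections of sets~\cite[Sec.~7.7]{Ver}. It shows that $\E V=\Theta(k^2L/n)$ if and only if $n-p=O(kL)$, a condition that always holds when $k/n$ is constant. Together, the two statements show that optimization improves on randomization by a factor $\Theta(1+kL/(n-p))$.

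\section{A TRACTABLE ALTERNATIVE}\label{tractable}

Li and Zhang sort the null vector when $p=n-1$ and turn to a semidefinite relaxation for smaller $p$. If the goal is the rate of Theorem~\ref{main}, then sorting is enough in every dimension, provided that the null vector is drawn at random. Algorithm~\ref{algo} states this extension of their rule.

\begin{algorithm}
\KwIn{Covariates $\bm Z$ and a budget $1\le k\le n/2$.}
\KwOut{An assignment $\hat{\bm x}\in\X$.}
Draw $\bm h\sim N(\bm 0,I_n)$ independently of $\bm Z$, and set $\bm u=P\bm h/\|P\bm h\|$.

Set $\hat x_i=1$ for the $k$ largest entries $u_i$, and $\hat x_i=0$ for the others.
\caption{Assignment by sorting a random null vector.}
\label{algo}
\end{algorithm}

\begin{proposition}\label{whp}
For every $p<n$, the expected precision of $\hat{\bm x}$ is at least $k^2L/(100(n-1))$. In addition,
\begin{equation}\label{eq:whp}
\Pr\Big\{\hat{\bm x}\T P\hat{\bm x}<\frac{k^2L}{800\,n}\Big\}\le\frac{400}{kL}+\frac2n.
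\end{equation}
\end{proposition}

The appendix contains the proof. By concavity in $k$, we have $kL\ge\log n$ for $n\ge4$, so the right side of \eqref{eq:whp} tends to zero uniformly in $k$ and $p$. With Markov's inequality for the upper bounds, this shows that the rates in Theorem~\ref{main} also hold in probability.

\section{CONCLUSION}\label{conclusion}

We have given a short proof of the optimal assignment rate of Li and Zhang. Rotation invariance reduces the problem to sums of $k$ entries of a centered Gaussian vector. Choosing one user from each of $k$ groups bounds the largest such sum from below, and convexity bounds it from above. The same symmetry gives the rate in every dimension. Since the argument depends on this symmetry, it does not cover the uniform covariates that are simulated in~\cite{LZ}.

\section*{Appendix}

\subsection{Proof of Proposition~\ref{allp}}

\begin{proof}
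We trade the random subspace for a random vector, as in~\cite{DG}, and then use the usual exponential moment bound for a maximum~\cite[Sec.~2.5]{BLM}.

Take $\bm w$ independent of $\bm Z$, and let $B=\bm w\T P\bm w/\|\bm w\|^2$. Then $\|\bm w\|^2$ is independent of $B$ and has mean $n-1$. Moreover, $\|\bm w\|^2B=\bm g\T P\bm g\sim\chi^2_d$. Taking means, and applying Jensen's inequality conditionally on $B$, we obtain
\begin{equation}\label{B}
\E B=\frac{d}{n-1},\qquad
\E e^{(n-1)B/4}\le\E e^{\|\bm w\|^2B/4}=2^{d/2}.
\end{equation}

By the invariance used in Lemma~\ref{reduce}, the law of $\bm v\T P\bm v$ is the same for every unit vector $\bm v\in H$. It is therefore the law of $B$. For fixed $\bm x\in\X$, the vector $\bm x-\frac kn\bm 1$ lies in $H$ and has squared length $k(n-k)/n$. Since $P\bm 1=\bm 0$, it follows that $\bm x\T P\bm x$ has the law of $\frac{k(n-k)}nB$.

With \eqref{B}, this proves the first statement. In particular, $kd/(n-1)\le2\E V$. Adding the inequality $k^2L/(n-1)\le100\E V$ from \eqref{lower} gives the lower bound in \eqref{eq:allp}.

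For the upper bound, $k(n-k)/n\le k$ and \eqref{B} give
\begin{equation}
\exp\Big(\frac{(n-1)\E V}{4k}\Big)
\le\sum_{\bm x\in\X}\E\exp\Big(\frac{(n-1)\,\bm x\T P\bm x}{4k}\Big)
\le\binom nk2^{d/2}.
\end{equation}
Using $\binom nk\le(en/k)^k$ and $L\ge\log2$, we conclude that
\[
(n-1)\E V\le4k^2(1+L)+2kd\log2\le10k(d+kL).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{whp}}

\begin{proof}
Given $\bm Z$, the vector $\bm u$ of Algorithm~\ref{algo} is uniform on the unit sphere of the null space. By the proof of Lemma~\ref{reduce}, the precision of $\hat{\bm x}$ is at least $(\max_{\bm x\in\X}\bm u\T\bm x)^2$, which has the law of $F^2/\|\bm w\|^2$. As in \eqref{identity}, this ratio has mean $\E F^2/(n-1)$. The first claim now follows from \eqref{chain}.

For the second claim we use the Gaussian Poincar\'e inequality~\cite[Sec.~3.7]{BLM}: if $f:\mathbb R^n\to\mathbb R$ is $\ell$-Lipschitz, then $\Var f(\bm g)\le\ell^2$. The variable $F=\max_{\bm x\in\X}\bm g\T(\bm x-\frac kn\bm 1)$ is a $\sqrt k$-Lipschitz function of $\bm g$, so $\Var F\le k$. Also $\E F\ge k\sqrt L/10$ and $\|\bm w\|^2\sim\chi^2_{n-1}$. Chebyshev's inequality gives
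\begin{equation}
\Pr\Big\{F<\frac{k\sqrt L}{20}\Big\}\le\frac{400}{kL},\qquad
\Pr\{\|\bm w\|^2>2n\}\le\frac{2(n-1)}{(n+1)^2}\le\frac2n.
\end{equation}
Outside these two events, $F^2/\|\bm w\|^2\ge k^2L/(800n)$, which proves \eqref{eq:whp}.
\end{proof}

\end{document}
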